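# Structural stabilisability of a unitary bimolecular network with dilution and unknown intermediates is equivalent to the spreading of black holes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider unitary biochemical networks with unknown monotone kinetics and a positive dilution rate, in which some species or reactions are actuated. We ask whether, for arbitrary given bounds on the kinetic derivatives, one state feedback stabilises the associated differential inclusion. The feedback may be nonlinear, may use the whole state and is not constrained in sign. We show that the black holes placed by the actuators in the generalised Petri net can spread according to four rules, and that the network is stabilisable if they reach every species. In this way one actuator can replace arbitrarily many pinned nodes. For networks with at most two reactants per reaction, a polynomial-time version of the rules is exact when the mechanism may contain unknown monomolecular intermediates. If it succeeds, every such mechanism is stabilisable. If it fails, one of them has, for constant parameters, an unstable mode that no input can affect. For a single fixed mechanism, in contrast, the problem is undecidable, even with at most two reactants and two products per reaction.

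## I. Introduction and Motivation

The kinetics of a biochemical network are seldom known, so one looks for properties that follow from its structure alone [4]. Polyhedral Lyapunov functions give such a certificate for stability [2], [3].

Blanchini, Devia and Giordano [1] showed that a unitary network has a structural polyhedral Lyapunov function exactly when an associated generalised Petri net (GPN), with signed tokens, is finite. They also showed that pinning a species, namely applying a strong local feedback to it, turns it into a *black hole* that absorbs tokens. They left more general structural feedback laws as an open direction. The underlying question is which sets of actuators can stabilise a network for all kinetics, when any feedback is allowed.

Answers are known for models with independent interactions. Feedback vertex sets are the sets whose clamping determines the long-term behaviour of a regulatory network [5]. Colour-change, or zero forcing, rules characterise strong structural controllability [6], [7], and have signed variants [8]. Wei [9] characterised quadratic stabilisability under arbitrarily large independent uncertainties for a class of single-input systems. In a reaction network, however, one uncertain rate enters several equations with exact stoichiometric coefficients, so these characterisations do not apply.

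The answer turns out to depend on whether the mechanism is known exactly. Models commonly omit intermediate species [10], and it is natural to require that a choice of actuators remain valid when these are restored.

All our results concern unitary networks with positive dilution, described by the differential inclusion of [1], [2]. The contributions are as follows.

- We give rules by which black holes spread to other species and reactions, and prove that the network is structurally stabilisable if they reach all species (Section III).
- For bimolecular networks, we prove that a polynomial-time version of the rules is necessary and sufficient for stabilisability under every insertion of intermediates. In this setting, stabilisability for each known constant parameter value already implies stabilisability under unknown time-varying parameters (Section IV).
- We prove that structural stabilisability of a fixed bimolecular mechanism is undecidable (Section V).
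- We exhibit networks that need arbitrarily many pinned nodes but only one actuator, and find all single species whose actuation suffices in a transcription model with unknown intermediates (Section VI).

Several tools are borrowed. Testing a Lyapunov inequality only in the directions that the input cannot reach goes back to [11], and is used with non-quadratic functions in [12]. Conjugate Lyapunov functions are studied in [13]. Our backward construction is a convex version of the nested Matrosov argument [14], with cross terms as in [15]. The undecidability proof starts from probabilistic automata and uses the reset matrix of [17].

## II. Problem Formulation

Consider the system

$$\dot x=Sg(x)+g_0-\mu x+Gu, \tag{1}$$

where $x$ collects the concentrations of the species $X_1,\dots,X_n$, the stoichiometric matrix $S$ has columns $S_k$, the vector $g$ collects the reaction rates, and $g_0\ge0$ is a constant influx. The matrix $G$ has a column $e_j$ for each *actuated species* $X_j$ and a column $S_k$ for each *actuated reaction* $k$.

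**Assumption 1.** Each reaction $k$ has three disjoint sets of species: reactants ($S_{ik}=-1$), products ($S_{ik}=1$) and modifiers ($S_{ik}=0$). All other entries of $S_k$ are zero. Reactants and products are the *participants* of the reaction, while reactants and modifiers are its *arguments*. The rate $g_k$ is $C^1$ on the positive orthant and depends only on its arguments, with $\sigma_{kj}\,\partial g_k/\partial x_j>0$. Here $\sigma_{kj}=1$ for a reactant, and $\sigma_{kj}=\pm1$ is given for a modifier.

**Assumption 2.** The dilution rate $\mu$ is positive, and (1) has a positive equilibrium $\bar x$ for $u=0$.

Modifiers describe catalysis and regulation. The network is *bimolecular* if each reaction has at most two reactants. It may have any number of products and modifiers.

Put $z=x-\bar x$. Integrating the Jacobian between $\bar x$ and $x$, as in [1], [2], gives

$$\dot z=A(t)z+Gu,\qquad A=\sum_{(k,j)}\sigma_{kj}D_{kj}S_ke_j^\top-\mu I. \tag{2}$$

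The sum is over the pairs for which $X_j$ is an argument of reaction $k$, and the *gains* $D_{kj}$ are positive. For $\kappa\ge1$, let $\mathcal A_\kappa$ be the compact convex set of these matrices with $\mu$ and all gains in $[1/\kappa,\kappa]$.

**Definition 1.** The network is *structurally stabilisable* if, for every $\kappa$, there is a globally Lipschitz feedback $u=u(z)$ that makes (2) globally exponentially stable, uniformly over all measurable $A(t)\in\mathcal A_\kappa$.

**Remark 1.** The feedback may depend on $\kappa$, as does the pinning gain in [1]. For the nonlinear system (1), the convergence estimate holds along trajectories that stay in a convex region containing $\bar x$ on which the derivative bounds hold.

**Definition 2.** A *refinement* of the network is obtained by finitely many of the following operations, each with a new species $Y$.

- **H1.** Replace a product $X$ of one reaction by $Y$, and add $Y\to X$.
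- **H2.** Replace an argument $X$ of one reaction by $Y$, with the same role and sign, and add $X\to Y$ and $Y\to X$.

The operations may also be applied to reactions added earlier. Actuated species and reactions stay actuated, and the new ones are not actuated.

Thus H1 describes an intermediate in the formation of a product, and H2 a reversible activation or transport step. Refinements satisfy Assumption 1, and refinements of a bimolecular network are bimolecular.

## III. Spreading Black Holes and Structural Stabilisation

### A. The spreading rules

Colour each species and each reaction black or white. There is a *link* from a white species $X_j$ to another white species $X_i$ if some white reaction has $X_j$ as an argument and $X_i$ as a participant. A nonempty set $T$ of white species is *closed* if no link leaves it.

The GPN of a closed set $T$ has the transitions

$$\Phi_{kj}=I+\sigma_{kj}S_{T,k}\,e_j^\top$$

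on $\mathbb R^T$, where $k$ is white, $X_j\in T$ is an argument of $k$, and $S_{T,k}$ is the restriction of $S_k$ to $T$. As in [1], the GPN is *finite* if these matrices generate a finite semigroup.

**Procedure 1.** Start with the actuated species and reactions black, and all the others white. Apply the following rules in any order.

- **R1.** If a black species is an argument of exactly one white reaction, blacken that reaction.
- **R2.** If a black reaction has exactly one white participant, blacken that species.
- **R3.** If a white reaction has no white participant, blacken it.
- **R4.** If a closed set has a finite GPN, blacken its species.

The procedure *succeeds* if some sequence of applications blackens all species.

**Theorem 1.** Under Assumptions 1 and 2, if Procedure 1 succeeds, then the network is structurally stabilisable.

**Remark 2.** The Petri net condition for pinning in [1] corresponds to a single application of R4, to the set of all non-actuated species. Dilution takes the place of the non-singularity condition required there.

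### B. Construction of the feedback

We work with dual vectors $f$ and write $\varphi_k=S_k^\top f$, so that

$$(A^\top f)_j=-\mu f_j+\sum_k\sigma_{kj}D_{kj}\varphi_k. \tag{3}$$

The sum is over the reactions that have $X_j$ as an argument. The *subspace of a colouring* is

$$L=\{f:\ f_j=0\text{ for all black }X_j,\quad \varphi_k=0\text{ for all black }k\}.$$

For the initial colouring it is $\ker G^\top$.

A *gauge* is a convex function that is positively homogeneous of degree one and positive away from the origin. We write $N'(f;v)$ for its one-sided directional derivative, which is sublinear in $v$. Fix $\kappa$ for the rest of this section.

**Definition 3.** A subspace $L$ is *certified* if there is a gauge $N$ on $L$ such that $N'(f;A^\top f)<0$ whenever $f\in L\setminus\{0\}$, $A\in\mathcal A_\kappa$ and $A^\top f\in L$.

The following lemma, proved in the appendix, removes the restriction $A^\top f\in L$.

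**Lemma 1.** If $L$ is certified, there is a strongly convex $C^1$ function $U$ on $\mathbb R^n$, positively homogeneous of degree two, such that $\nabla U(f)^\top A^\top f<0$ for all $f\in L\setminus\{0\}$ and all $A\in\mathcal A_\kappa$.

We also use an elementary compactness fact. Suppose $a$ and $b\ge0$ are continuous on a compact set, and $a<0$ wherever $b=0$. Then $a-Mb<0$ for all large $M$.

**Lemma 2.** Suppose one application of a rule changes the subspace of the colouring from $L$ to $L'$. If $L'$ is certified, so is $L$.

*Proof.* Rules R2 and R3 do not change the subspace. For the other two rules, let $U$ be given by Lemma 1 for $L'$.

Suppose R1 blackens reaction $k$ from the black species $X_j$. For $f\in L$, equation (3) gives $(A^\top f)_j=\sigma_{kj}D_{kj}\varphi_k$. Hence $A^\top f\in L$ implies $\varphi_k=0$, that is, $f\in L'$. The gauge $\sqrt U$ therefore certifies $L$.

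Suppose R4 blackens $T$. Define the norm $N_T(w)=\max_\Phi\|\Phi^\top w\|$, where $\Phi$ ranges over the finite semigroup of $T$ and the identity. Then $N_T(\Phi_{kj}^\top w)\le N_T(w)$, and convexity gives $N_T'(w;(\Phi_{kj}^\top-I)w)\le0$. Since $T$ is closed, every $f\in L$ satisfies

$$(A^\top f)_T=-\mu f_T+\sum D_{kj}(\Phi_{kj}^\top-I)f_T,$$

where the sum is over the transitions of $T$. The derivative of $U(f)+MN_T(f_T)^2$ in the direction $A^\top f$ is thus at most

$$\nabla U(f)^\top A^\top f-\frac{2M}{\kappa}N_T(f_T)^2.$$

On the unit sphere of $L$, the first term is negative wherever the second vanishes. The whole expression is therefore negative for large $M$, and the gauge $(U+MN_T^2)^{1/2}$ certifies $L$. ∎

**Lemma 3.** If $\ker G^\top$ is certified, then a globally Lipschitz, positively homogeneous feedback makes (2) uniformly exponentially stable for $A(t)\in\mathcal A_\kappa$.

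*Proof.* Take $U$ from Lemma 1. By compactness and homogeneity, there are $\alpha,\beta>0$ such that

$$\nabla U(f)^\top A^\top f-\beta\|G^\top f\|^2\le-\alpha U(f)$$

for all $f$ and all $A\in\mathcal A_\kappa$.

Let $V$ be the convex conjugate of $U$. It is positive definite and homogeneous of degree two, and $\nabla V$ is the Lipschitz inverse of $\nabla U$. For $f=\nabla V(z)$, Euler's identity gives $V(z)=z^\top f-U(f)=U(f)$. With

$$u=-\beta G^\top\nabla V(z)$$

we obtain $\dot V=f^\top Az-\beta\|G^\top f\|^2\le-\alpha V$. ∎

**Proof of Theorem 1.** The final subspace is $\{0\}$, which is certified. Apply Lemma 2 backwards along the successful run, and then Lemma 3. This works for every $\kappa$. ∎

## IV. Networks with Unknown Intermediates

Call a white species *branching* if it is a modifier of a white reaction, or a reactant of a white reaction for which

$$\#\{\text{reactants}\}+\#\{\text{white products}\}\ge3.$$

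Reactants of both colours are counted, because a black species can have a white activated form in a refinement.

**Procedure 2.** This is Procedure 1 with R4 replaced by the following rule.

- **R4′.** If a closed set contains no branching species, blacken its species.

Each transition of such a set maps every basis vector to zero or to a signed basis vector. Its GPN is therefore finite, so R4′ is a special case of R4.

Rule R4′ is applicable exactly when some white species has no path of links to a branching species, where paths of length zero are allowed. It can be tested by a graph search.

We can now state the main result.

**Theorem 2.** For a bimolecular network under Assumptions 1 and 2, the following statements are equivalent.

(i) Procedure 2 succeeds.

(ii) Every refinement is structurally stabilisable.

(iii) For every refinement, and all constant positive gains and $\mu$, the pair $(A,G)$ has no uncontrollable eigenvalue with positive real part.

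These conditions can be decided in polynomial time.

The proof has two parts. We first describe the obstructions to Procedure 2, and then turn each obstruction into an unstable mode.

### A. Obstructions to spreading

Borrowing a term from zero forcing [16], call a colouring a *fort* if all actuators are black, some species is white, and none of R1, R2, R3 and R4′ is applicable.

**Lemma 4.** If a fort exists, Procedure 2 does not succeed. Otherwise, every maximal run of Procedure 2 blackens all species.

*Proof.* A maximal run that leaves a white species ends in a fort. This proves the second claim.

For the first, fix a fort. Consider the first step of a run that blackens a species or reaction that is white in the fort. Before this step, everything white in the fort is still white in the run. If the step uses R1, R2 or R3, the same rule applies to the fort. If it applies R4′ to $T$, then the members of $T$ that are white in the fort form a closed set of the fort without branching species. Both cases contradict the definition of a fort. ∎

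**Lemma 5.** If a refinement of a bimolecular network has a fort, so does the network.

*Proof.* It suffices to undo one operation. We erase $Y$ and the added reactions, keep all other colours, and check that the result is a fort. Let $k$ be the modified reaction.

*Operation H1.* If $Y$ is black, then $Y\to X$ is black because R1 does not apply, and $X$ is black because R2 does not apply. If $Y$ is white, it is not branching, so a link leaves it, and $X$ is white. Thus $X$ and $Y$ have the same colour. Replacing $Y$ by $X$ preserves all counts in the rules, and paths through $Y$ can be shortened.

*Operation H2.* There are four cases.

1. *Both $X$ and $Y$ are black.* The added reactions are black by R3, and then $k$ is black by R1 at $Y$. No count or link changes.

2. *Both are white.* Identifying $Y$ with $X$ preserves the counts in R1–R3. It maps paths to walks, and branching species to branching species.

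3. *$X$ is white and $Y$ is black.* The added reactions are white by R2, and then $k$ is white by R1 at $Y$. The added reactions provide neither links nor branching. Undoing the operation only gives the white reaction $k$ another white argument, which makes no rule applicable.

4. *$X$ is black and $Y$ is white.* The added reactions are again white and provide neither links nor branching. So $Y$ is branching, or has a link, through $k$, and $k$ is white. The count in R1 at $X$ is unchanged, since $k$ takes the place of $X\to Y$.

   Reaction $k$ has a white participant other than $Y$. If $Y$ is a modifier, this follows from R3. If $Y$ is a branching reactant, $k$ has a white product, because it has at most two reactants. Otherwise the link leaving $Y$ provides the participant. Hence R3 does not become applicable, and a white species remains.

   Finally, a link can enter $Y$ only from another white argument $X'$ of $k$, with $Y$ a reactant. If $X'$ is not branching, then $k$ has reactants $X'$ and $Y$ and no white product. In that case $Y$ is not branching and its only link returns to $X'$. Shortest paths from the other species to the set of branching species therefore avoid $Y$, and they survive. ∎

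### B. From a fort to an uncontrollable mode

We now allow $f$ to be complex, and write $\mathrm i$ for the imaginary unit. By (3), $A^\top f=(s-\mu)f$ holds exactly when

$$sf_j=\sum_k\sigma_{kj}D_{kj}\varphi_k\qquad\text{for every species }X_j. \tag{4}$$

Repeated use of H1 replaces a product $X$ by the first member of a chain $Y_1\to\dots\to Y_r\to X$. If the gains of the chain are $D_1,\dots,D_r$, its equations (4) give

$$f_{Y_1}=f_X\prod_{l=1}^r\frac{D_l}{s+D_l}.$$

We say that the reaction *sees* the value $f_{Y_1}$ in place of $f_X$.

**Lemma 6.** Let $\theta_0\in\mathbb C$ satisfy $0<|\theta_0|<1$. There is an $r$ such that, for all $(s,\theta)$ near $(\mathrm i,\theta_0)$, the equation $\prod_{l=1}^rD_l/(s+D_l)=\theta$ has a solution with all $D_l>0$.

*Proof.* At $s=\mathrm i$, put $D_l=\cot\alpha_l$ with $0<\alpha_l<\pi/2$. The $l$th factor is $e^{-\mathrm i\alpha_l}\cos\alpha_l$. Write $\theta_0=|\theta_0|e^{-\mathrm i\Theta}$ with $\Theta>\pi/2$. Choose $r$ so large that $\Theta/r<\pi/2$ and $\cos^r(\Theta/r)>|\theta_0|$.

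Increase $\alpha_1$ from $\Theta/r$ towards $\pi/2$, keeping the other angles equal to $(\Theta-\alpha_1)/(r-1)$. The phase of the product is constant and its modulus tends to zero. So the product equals $\theta_0$ at some point with $D_1\ne D_2$.

At that point, its logarithmic derivatives with respect to $D_1$ and $D_2$ are $\mathrm i/(D_l(D_l+\mathrm i))$, $l=1,2$. They are linearly independent over $\mathbb R$, and the implicit function theorem applies. ∎

Thus, for $s$ near $\mathrm i$, a reaction can be made to see any nonzero value of modulus less than $|f_X|$ in place of a product $X$. This value may depend continuously on $s$.

**Proposition 1.** If a bimolecular network has a fort, then some refinement has, for suitable constant positive gains and $\mu$, an uncontrollable eigenvalue with positive real part.

*Proof.* All colours refer to the fort. For a white species $X_j$, let $d_j\le n-1$ be the length of a shortest path to a branching species, and put

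$$m_j=1+\frac{n-d_j}{100n}\in(1,\,1.01].$$

Set $f_j=m_j$ for white species and $f_j=0$ for black species.

Apply H2 to every argument $X_j$ of every original reaction $k$. Call the new species $Y_{kj}$, and denote its entry of $f$ by $y_{kj}$. For a product $X_i$ of $k$, let $y_{ki}$ be the value that $k$ sees. Then $\varphi_k$ is the sum of the product values minus the sum of the reactant values.

*Step 1: choice of the values.* We choose them, independently of $s$, with the following properties.

(a) A black product has value zero. A white product $X_i$ has $0<|y_{ki}|<m_i$.

(b) We have $\varphi_k=0$ for black $k$, and $\varphi_k$ is real and positive for white $k$.

(c) For a black argument $X_j$, we have $y_{kj}=0$ if $k$ is black, and $\sigma_{kj}y_{kj}$ lies in the open fourth quadrant if $k$ is white.

(d) For a white argument $X_j$, either $0<|y_{kj}|<m_j$, or else $k$ is white, $\operatorname{Re}(\sigma_{kj}y_{kj})>0$ and $|\operatorname{Im}y_{kj}|<m_j$.

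(e) Every white $X_j$ is an argument of some $k$ with $|y_{kj}|>m_j$.

A black reaction has either no white participant or at least two. Give its black species the value zero, and its white species small nonzero values with $\varphi_k=0$.

Now let $k$ be white, and let $\varepsilon>0$ be small. Give a white modifier the value $2\sigma_{kj}$, and a black modifier the value $\sigma_{kj}(1-\mathrm i)$.

Suppose first that $k$ has a white product, and let $W$ be the sum of $m_i$ over its white products. Choose the reactant values as follows.

- If no reactant is white, give each the value $(1-\mathrm i)/10$.
- If there are two reactants and at least one is white, give a white one the value $0.3+\mathrm i$, and the other the value $0.3-\mathrm i$.
- If there is a single reactant and it is white, give it the value $W-2\varepsilon$.

The sum $\rho$ of the reactant values satisfies $0<|\rho+\varepsilon|<W$. Give each white product the value $m_i(\rho+\varepsilon)/W$. Then $\varphi_k=\varepsilon$.

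Suppose next that $k$ has no white product. Since R3 does not apply, it has a white reactant. Let $X_i$ be one with the largest $m_i$. The other reactant gets the value $\rho=(1-\mathrm i)/10$ if it is black, and $\rho=m_i-2\varepsilon$ if it is white. Put $\rho=0$ if there is no other reactant. Set $y_{ki}=-\rho-\varepsilon$. Again $\varphi_k=\varepsilon$.

Properties (a)–(d) hold in every case. To check (e), note that a branching species receives one of the values $\pm2$, $0.3\pm\mathrm i$, or $W-2\varepsilon$ with $W>2$. All have modulus greater than $1.01$. A non-branching white $X_j$ has a link to some $X_i$ with $m_i>m_j$. In the reaction providing this link, either $X_j$ is the only reactant and $X_i$ the only white product, or $X_j$ and $X_i$ are the reactants and no product is white. In both cases $y_{kj}=m_i-2\varepsilon>m_j$.

*Step 2: the equation of $Y_{kj}$.* Drop the indices. Let $E$ be the gain of $Y_{kj}\to X_j$, and let $y'$ be the value that this reaction sees. Equation (4) reads

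$$sy=D\sigma\varphi+E(y'-y). \tag{5}$$

Let $X_j$ be black, so that $y'=0$. For black $k$, equation (5) is trivial. For white $k$, it reads $s+E=D\varphi/(\sigma y)$. By (b) and (c), $\varphi/(\sigma y)$ lies in the open first quadrant. So there is a solution $D,E>0$ for every $s$ near $\mathrm i$.

Let $X_j$ be white. By (b) and (d), there is $t>0$ with $0<|y-t\sigma\varphi|<m_j$. With $D=tE$, equation (5) becomes

$$y'=y-t\sigma\varphi+sy/E.$$

For large fixed $E$, this value satisfies $0<|y'|<m_j$ at $s=\mathrm i$. Lemma 6 realises it by a chain in the reaction $Y_{kj}\to X_j$.

*Step 3: the equation of $X_j$.* This species is now an argument only of the reactions $X_j\to Y_{kj}$. Let $C_k$ be their gains and $y_k''$ the values they see. Equation (4) reads

$$sf_j=\sum_kC_k(y_k''-f_j). \tag{6}$$

Let $X_j$ be black. By (c), $y_{kj}\ne0$ exactly for white $k$. Since R1 does not apply, there are either no such $k$ or at least two. Take all $C_k=1$, and use Lemma 6 to give these reactions small nonzero values $y_k''$ with sum zero. The remaining reactions see zero.

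Let $X_j$ be white, and take $k_0$ from (e). For $k\ne k_0$, put $C_k=1$ and insert no chain. Then (6) prescribes $y''_{k_0}=m_j+O(1/C_{k_0})$. For large fixed $C_{k_0}$, this value is nonzero and has modulus less than $|y_{k_0j}|$. Lemma 6 realises it.

*Step 4: conclusion.* Lemma 6 also realises the product values in (a). There are finitely many chains, so all choices are valid on a common neighbourhood of $\mathrm i$. Choose $s$ in it with $\operatorname{Re}s>0$, and put $\mu=\operatorname{Re}s/2$.

All equations (4) hold, so $A^\top f=(s-\mu)f$ with $f\ne0$. The actuators are black, so $G^\top f=0$. Hence $f^\top z(t)=e^{(s-\mu)t}f^\top z(0)$ for every input. ∎

**Proof of Theorem 2.**

(i) ⇒ (ii). By Lemmas 4 and 5, no refinement has a fort. So Procedure 2 succeeds on every refinement, and Theorem 1 applies.

(ii) ⇒ (iii). Every constant parameter choice belongs to some $\mathcal A_\kappa$, and an uncontrollable unstable eigenvalue prevents stabilisation.

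(iii) ⇒ (i). If Procedure 2 does not succeed, Lemma 4 gives a fort, and Proposition 1 contradicts (iii).

By Lemma 4, one maximal run decides (i). Each step takes polynomial time and blackens at least one species or reaction. ∎

### C. Interpretation of the results

When Procedure 2 fails, the obstruction occurs in the autonomous nonlinear model itself. Take the gains of Proposition 1 and put

$$g_k(x)=\varepsilon\prod_jx_j^{\sigma_{kj}D_{kj}/\varepsilon},\qquad g_0=\mu\mathbf 1-\varepsilon S\mathbf 1,$$

where $\mathbf 1$ denotes a vector of ones. For small $\varepsilon>0$ we have $g_0\ge0$, and $\bar x=\mathbf 1$ is an equilibrium with Jacobian $A$. It remains unstable under every $C^1$ state feedback that vanishes at $\bar x$, even one designed with full knowledge of the kinetics.

**Remark 3.** Dilution only shifts the spectrum, so (iii) is equivalent to the same statement with $\mu=0$. Procedure 2 therefore also characterises the absence of exponentially growing uncontrollable modes in all refinements of a network without dilution.

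**Example 1.** The network $X_1+X_2\rightleftharpoons X_3$ without actuators passes Procedure 1. Its transitions are projections with a common kernel, so every product of them equals its leftmost factor. However, all three species are branching, and the all-white colouring is a fort. Some refinement is therefore unstable. Finiteness of the GPN is a property of one particular mechanism.

## V. Networks with a Fixed Mechanism

Finiteness of a GPN is decidable [19], indeed in polynomial space [20]. Success of Procedure 1 is therefore decidable. One may hope to add rules until the procedure becomes exact for each fixed mechanism. This is impossible.

**Theorem 3.** Under Assumptions 1 and 2, structural stabilisability is undecidable. This holds even if there are no modifiers, only species are actuated, and each reaction has at most two reactants and two products.

The idea is that actuators impose constraints on the dual dynamics, and these act as the inhibitor arcs of a Petri net.

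### A. A guarded transfer system

We use the undecidability of emptiness for probabilistic automata, in the form of [18, Theorem 1]. The data are two rational column-stochastic matrices $Q_1,Q_2$, a rational probability vector $p$ and a 0–1 vector $c$. It is undecidable whether $c^\top Q_\omega p>1/2$ for some word $\omega$ over $\{1,2\}$. Here $Q_\omega$ is the corresponding product, and the empty word gives $I$.

With $\eta=c-\mathbf 1/2$, the question is whether $\eta^\top Q_\omega p>0$. We may assume that $Q_1$, $Q_2$ and $p$ have positive entries. To see this, double the number of states, let $\bar p$ be the uniform probability vector, and replace $Q_l$, $p$ and $\eta$ by

$$\tfrac12\operatorname{diag}(Q_l,Q_l)+\tfrac12\bar p\mathbf 1^\top,\qquad \tfrac12(p,0)+\tfrac12\bar p,\qquad(\eta,-\eta).$$

This multiplies $\eta^\top Q_\omega p$ by $2^{-|\omega|-1}$.

Put $a=\mathbf 1+\eta$, whose entries are $1/2$ or $3/2$, and put $Q_0=pa^\top$. Call $\omega$ *accepted* if $a^\top Q_\omega p>1$.

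Take three directed triangles that share only the vertex $0$. For $l=0,1,2$, the edge of the $l$th triangle that leaves $0$ carries $Q_l$, and its other two edges carry $I$. Write $Q_{vw}$ for the matrix on the edge $(v,w)$.

A state $y$ has one block $y_v$ at each vertex, of the same dimension as $p$. Define the linear forms

$$h_v=\mathbf 1^\top y_v,\qquad h=\sum_vh_v,\qquad\gamma_{vw}=h_v-6(h-h_v-h_w).$$

For $y>0$, the edge $(v,w)$ is *enabled* if $\gamma_{vw}>0$. A *transfer* along this edge is a vector with a block $-\xi$ at $v$, the block $Q_{vw}\xi$ at $w$, and zero elsewhere, where $\xi\ge0$.

For a set $\mathcal E$ of edges, let $K_{\mathcal E}$ be the convex cone generated by their transfers and by the nonpositive orthant. It is rational and polyhedral, so we can compute a finite set $\Lambda_{\mathcal E}$ of nonzero integer linear forms such that

$$K_{\mathcal E}=\{b:\ \ell(b)\le0\text{ for all }\ell\in\Lambda_{\mathcal E}\}.$$

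Let $K(y)$ be the cone of the set of edges enabled at $y$.

**Lemma 7.** If no word is accepted, there is a norm $N$ with $N'(y;b)\le0$ for all $y>0$ and $b\in K(y)$.

*Proof.* For $\xi\ge0$, put $\nu(\xi)=\sup_\omega a^\top Q_\omega\xi$. This function is monotone and sublinear. The rows $a^\top Q_\omega$ have entries in $[1/2,3/2]$, so for $\xi,\xi'\ge0$,

$$\nu(\xi)\le\tfrac32\mathbf 1^\top\xi,\qquad\nu(\xi+\xi')\ge\nu(\xi)+\tfrac12\mathbf 1^\top\xi'.$$

Clearly $\nu(Q_l\xi)\le\nu(\xi)$ for $l=1,2$. The same holds for $l=0$, since $\nu(p)\le1$ and $a^\top\xi\le\nu(\xi)$. With entrywise absolute values, define the norm

$$N(y)=\max_{(v,w)}\nu\big(Q_{vw}|y_v|+|y_w|\big).$$

Let $y>0$, and make a small transfer along an enabled edge $(v,w)$. The term of $(v,w)$ is unchanged, and the terms of edges not containing $w$ do not increase. Any other edge containing $w$ has its second endpoint $v'$ outside $\{v,w\}$. Its term is at most

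$$\nu(y_w)+\tfrac32h_{v'}<\nu(y_w)+\tfrac14h_v\le\nu(Q_{vw}y_v+y_w).$$

The last inequality holds because the column sums of $Q_{vw}$ are at least $1/2$. Such a term does not attain the maximum, so $N$ does not increase.

A small decrease of the entries of $y$ does not increase $N$ either. The claim follows from the sublinearity of $N'(y;\cdot)$. ∎

**Lemma 8.** If some word is accepted, there is a continuous, piecewise smooth path $y(t)>0$, $t\in\mathbb R$, with $y(t+\tau)=\rho y(t)$ for some $\tau>0$ and $\rho>1$, whose one-sided velocities lie in the interior of $K(y(t))$.

*Proof.* Let $\omega$ be accepted. For large $r$, the product $Q_0Q_1Q_2(Q_0Q_\omega)^r$ has the eigenvector $p$ with an eigenvalue $\rho_0>1$. It is the product along a closed walk from $0$ that visits all vertices. Let $\tau$ be the length of this walk, and extend it periodically to $(v_t)_{t\in\mathbb Z}$.

Choose $\varepsilon\in(0,1)$ with $\rho_1=(1-\varepsilon)^\tau\rho_0>1$. Define positive vectors $\xi_t$ by

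$$\xi_0=p,\qquad\xi_{t+1}=(1-\varepsilon)Q_{v_tv_{t+1}}\xi_t,\qquad\xi_{t+\tau}=\rho_1\xi_t.$$

Let $y^t$ have the block $\xi_t$ at $v_t$. At any other vertex, let it have the block $\delta\xi_{t'}$, where $t'<t$ is the time of the last visit to that vertex.

Starting from $y^t$, transfer $(1-\varepsilon)\xi_t$ along $(v_t,v_{t+1})$. If $\delta<\varepsilon$ is small enough, this edge is enabled on the whole closed segment. By periodicity, one $\delta$ serves for all $t$. Then reach $y^{t+1}$ by decreasing the blocks at $v_t$ and $v_{t+1}$.

Traversing each such pair of segments in unit time gives a positive path with velocities in $K(y)$. Multiply it by $e^{-\varepsilon't}$, where $0<\varepsilon'\tau<\log\rho_1$. The new velocities lie in $K(y)-\varepsilon'y$, which is contained in the interior of $K(y)$. ∎

### B. Realisation by a reaction network

Each species $X$ will have a *label* $\lambda_X$, an integer linear form in $y$. Actuated species have the label zero.

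Start with one non-actuated species for each coordinate of $y$, labelled by that coordinate. Every further non-actuated species is introduced through a *defining reaction*

$$P+X\to X'\qquad\text{or}\qquad P+X\to X'+X''.$$

Here $P$ is a fresh actuated species, and exactly one of the other species is new. Its label is fixed by $\lambda_X=\lambda_{X'}$ or by $\lambda_X=\lambda_{X'}+\lambda_{X''}$. Copies, sums and differences produce any integer form, in any number of copies. In this way we introduce:

- for each edge set $\mathcal E$ and each $\ell\in\Lambda_{\mathcal E}$, a separate *test species* labelled $\ell$, together with species labelled $\ell-h$ and $\ell+\gamma_{vw}$ for $(v,w)\notin\mathcal E$;
- a species labelled $-h$;
- by repeated doubling, three species labelled $Mh$ and three labelled $-Mh$, where $M$ is a power of two that bounds the absolute values of all coefficients of all labels.

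Then add three kinds of reaction.

1. The test species of $(\mathcal E,\ell)$ converts, by separate monomolecular reactions, into the species labelled $\ell-h$ and into those labelled $\ell+\gamma_{vw}$, $(v,w)\notin\mathcal E$.
2. Every other non-actuated species $X$ has a reaction $X\to H+H'$, where $H,H'$ are distinct species, different from $X$, labelled $Mh$. It has a second such reaction with the label $-Mh$.
3. For each coordinate of $y$, a fresh actuated species converts, by separate reactions, into the species of that coordinate and into the species labelled $-h$.

This network has the form required in Theorem 3. Rule R1 blackens all defining reactions. The subspace $L$ of the resulting colouring is the image of the injective map $F$ given by $(Fy)_X=\lambda_X(y)$. Write $J=A+\mu I$, which depends only on the gains.

**Lemma 9.** Consider the equation

$$J^\top Fy=Fb. \tag{7}$$

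(a) If (7) holds with positive gains and $y\ne0$, then $y>0$ or $y<0$. In the first case, $b\in K(y)$.

(b) If $y>0$ and $b$ is in the interior of $K(y)$, then (7) holds for some positive gains. Near each such pair $(y,b)$, the gains can be chosen continuously.

*Proof.* The defining reactions have $\varphi_k=0$ on $L$ and contribute nothing. The nontrivial rows of (7), for the three kinds of reaction, are

$$\ell(b)=-Dh+\sum_{(v,w)\notin\mathcal E}D_{vw}\gamma_{vw}, \tag{8}$$

$$\lambda_X(b)=D^+\big(2Mh-\lambda_X(y)\big)-D^-\big(2Mh+\lambda_X(y)\big), \tag{9}$$

$$0=D'\hat y-D''h, \tag{10}$$

where $\hat y$ runs over the coordinates of $y$. Different rows involve different gains.

(a) By (10), every coordinate has the same sign as $h$. So $y>0$ or $y<0$. If $y>0$, take $\mathcal E$ to be the set of enabled edges. Then (8) gives $\ell(b)<0$ for all $\ell\in\Lambda_{\mathcal E}$, so $b\in K(y)$.

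(b) In (9) and (10), the gains multiply numbers of both signs, so positive solutions exist. The same is true in (8) if some enabled edge lies outside $\mathcal E$. Otherwise $K(y)\subseteq K_{\mathcal E}$, so $\ell(b)<0$. We then take the $D_{vw}$ small and solve for $D>0$.

Each row has a gain with a nonzero coefficient. Adjusting that gain alone gives a locally continuous solution. ∎

**Proof of Theorem 3.** Suppose no word is accepted, and fix $\kappa$. Let $f=Fy\ne0$ satisfy $A^\top f\in L$. Then (7) holds for some $b$, and $A^\top f=F(b-\mu y)$. By Lemma 9(a), after a change of sign we have $y>0$ and $b\in K(y)$. Lemma 7 gives

$$N'(y;b-\mu y)\le-\mu N(y)<0.$$

So $L$ is certified. By Lemmas 2 and 3, the network is structurally stabilisable.

Suppose some word is accepted, and take the path of Lemma 8. By Lemma 9(b) and compactness over one period, there are periodic, piecewise continuous gains, bounded and bounded away from zero, such that $J(t)^\top Fy(t)=F\dot y(t)$. Choose $0<\mu<(\log\rho)/\tau$ and put

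$$A(t)=J(-t)-\mu I,\qquad q(t)=e^{\mu t}Fy(-t).$$

Then $\dot q=-A(t)^\top q$ and $G^\top q=0$. Hence $q(t)^\top z(t)$ is constant along every solution of (2), whatever the input. Since $q(t)\to0$, every solution with $q(0)^\top z(0)\ne0$ diverges.

The network is therefore structurally stabilisable exactly when no word is accepted. It is computable from the automaton, and the theorem follows. ∎

**Remark 4.** In the second case no input at all prevents divergence. Theorem 3 therefore remains true if dynamic or time-varying controllers are allowed, and even if the controller knows $A(t)$ in advance.

## VI. Feedback Control of Reaction Networks

**Example 2 (One actuator instead of many pinned nodes).** Connect $r$ amplifying modules, of the kind used in [1] to illustrate an unbounded GPN:

$$X_l\to X_l'+X_l'',\qquad X_l'\to X_l,\qquad X_l''\to X_l\qquad(l=1,\dots,r),$$

with the couplings $X_l''\to X_{l+1}$ for $l<r$.

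Pinning requires a node in every module. Indeed, the off-diagonal entries of $A$ are nonnegative, so the largest real part of its eigenvalues is at least that of any principal submatrix. Give an unpinned module unit internal gains. As $\mu$ and the coupling gain tend to zero, its submatrix has an eigenvalue tending to $\sqrt2-1>0$, whatever the pinning gains elsewhere.

Now actuate only $X_1$. Once $X_l$ is black, R1 blackens its splitting reaction and R4′ blackens $X_l'$. Then R2 blackens $X_l''$, and R3 blackens the two return reactions. Rules R1 and R2 next blacken the coupling reaction and $X_{l+1}$. By Theorem 2, one actuator suffices for every $r$ and every refinement.

**Example 3 (A transcription model).** Consider, with dilution, the model of [21] examined in [1]:

$$X_1\rightleftharpoons X_2\rightleftharpoons X_3,\qquad X_3+X_4\rightleftharpoons X_5\to X_6\to X_4+X_7,$$

$$X_7\to X_8\to X_9\to X_{10}\to X_{11}+X_{12},\qquad X_{11}\to X_1,\qquad X_{12}\to\emptyset.$$

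A single actuated species makes every refinement structurally stabilisable exactly when it is neither $X_6$ nor $X_{12}$.

To see this, first blacken $X_{12}$ by R4′. From any of $X_7,\dots,X_{11},X_1,X_2,X_3$, the black colour spreads downstream to the binding reaction $X_3+X_4\to X_5$. When starting from $X_2$ or $X_3$, one first applies R4′ to $\{X_1\}$ or $\{X_1,X_2\}$, respectively. From $X_4$, rule R1 blackens the binding reaction at once. If $X_5$ is actuated, the binding reaction has no white product.

In all these cases, R4′ blackens the remaining species other than $X_5$ and $X_6$, and then those two.

On the other hand, blackening only $X_6$, $X_{12}$ and the two reactions that consume them gives a fort. Even actuating both of these species fails for some refinement.

## VII. Concluding Discussion

We have studied which actuators can structurally stabilise a unitary network with dilution when general state feedback is allowed. For a fixed mechanism, the spreading of black holes is sufficient, and no algorithm can be exact. For a bimolecular network whose intermediates are unknown, a polynomial-time spreading procedure is both necessary and sufficient.

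The feedback we construct demands more than pinning. It uses the whole state, it is in general nonlinear, and we give no bound on its gain or overshoot in terms of $\kappa$. Output feedback and sign-constrained inputs remain to be studied.

Our refinements also treat the two directions of a reversible reaction independently, so they include mechanisms driven by an external energy source. It would be of interest to find the exact criterion for thermodynamically constrained refinements, and for asymptotic stabilisation within a stoichiometric class when there is no dilution.

## Appendix: Proof of Lemma 1

If $L=\{0\}$, take $U(f)=\|f\|^2$. Otherwise, let $N$ certify $L$.

*Step 1: smoothing on $L$.* Average $N(Rf)$ over the linear maps $R$ of $L$, using smooth probability densities whose supports shrink to the identity. This gives gauges $N_r$ that are smooth away from the origin and converge to $N$ locally uniformly. Put $U_r(f)=N_r(f)^2+\|f\|^2/r$.

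The set

$$Z=\{(f,A^\top f):\ f\in L,\ \|f\|=1,\ A\in\mathcal A_\kappa,\ A^\top f\in L\}$$

is compact. We claim that $\nabla U_r(f)^\top v<0$ on $Z$ for large $r$.

If not, a subsequence of violating pairs $(f_r,v_r)$ converges to some $(f,v)\in Z$. By convexity, $U_r(f_r+tv_r)\ge U_r(f_r)$ for every $t>0$. In the limit, $N(f+tv)\ge N(f)$ for every $t>0$, which contradicts $N'(f;v)<0$.

Fix such an $r$ and call the function $U_0$. Its gradient is regarded as a vector of $L$.

*Step 2: a normal correction.* Let $\Pi$ be the orthogonal projection onto $L^\perp$. For a unit vector $f\in L$, the compact convex set

$$\big\{\big(\nabla U_0(f)^\top A^\top f,\ \Pi A^\top f\big):\ A\in\mathcal A_\kappa\big\}$$

is disjoint from the closed ray $[0,\infty)\times\{0\}$, by Step 1. So some linear functional is negative on this set and nonnegative on the ray. Its first coefficient is nonnegative. By compactness we may increase that coefficient slightly, and then normalise it to one. We obtain $\psi\in L^\perp$ such that

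$$(\nabla U_0(f)+\psi)^\top A^\top f<0\qquad\text{for all }A\in\mathcal A_\kappa. \tag{11}$$

Condition (11) is open in $f$ and convex in $\psi$. A partition of unity therefore gives a smooth choice $\psi(f)$ on the unit sphere of $L$. Extend it to be positively homogeneous of degree one.

*Step 3: convex extension.* Write the points of $\mathbb R^n$ as $f+w$, with $f\in L$ and $w\in L^\perp$. Let $\chi$ be a smooth, compactly supported function on $L^\perp$ that equals one near the origin. Define

$$H(f,w)=\chi(w/\|f\|)\,\psi(f)^\top w,\qquad H(0,w)=0.$$

This function is smooth away from the origin and homogeneous of degree two, so its gradient is globally Lipschitz. Hence $H(f,w)+C(\|f\|^2+\|w\|^2)$ is convex for some $C>0$. By rescaling,

$$\delta H(f,w/\delta)+C\delta\|f\|^2+\frac C\delta\|w\|^2$$

is convex for every $\delta>0$. Choose $\delta$ so small that $U_0(f)-C\delta\|f\|^2$ is strongly convex on $L$, and set

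$$U(f+w)=U_0(f)+\delta H(f,w/\delta)+\Big(1+\frac C\delta\Big)\|w\|^2.$$

Then $U$ is strongly convex, $C^1$ and positively homogeneous of degree two. At a nonzero $f\in L$, its gradient is $\nabla U_0(f)+\psi(f)$. The required inequality now follows from (11). ∎
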